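# Convex Optimization with Multi-Fidelity Gradients: The Price of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a Lipschitz convex function on the unit ball of $\mathbb R^d$ to accuracy $\varepsilon$, when a subgradient with error $\delta$ has a price proportional to $\delta^{-\gamma}$. For $\gamma<2$ and small $\varepsilon$, the best known methods pay for $\tilde O(d)$ subgradients of accuracy $\varepsilon$. We show that the minimax cost is $d^{1-\Theta(\gamma^2)}$ in these units, up to logarithmic factors. The upper bound, $\tilde O(d^{1-\gamma^2/4})$, comes from a localization method that buys an accurate subgradient only where the current search region is wide. The lower bound also answers an open question on stochastic convex optimization: if the gradient noise has variance $\sigma^2$, then $\tilde O(d+\sigma^2/\varepsilon^2)$ samples do **not** suffice in general. At $\sigma^2/\varepsilon^2=d$, every algorithm needs $\tilde\Omega(d^{9/8})$ samples.

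## 1 Introduction

In many learning problems the gradient comes from a numerical procedure whose accuracy the user selects. We model this by an oracle that returns a subgradient of a $G$-Lipschitz convex function with error at most $\delta$ and charges $(\varepsilon/\delta)^\gamma$. Here $\varepsilon$ is the target suboptimality, so the unit of cost is one subgradient of accuracy $\varepsilon$.

As a running example, suppose that the gradient is obtained by integrating a differential equation. A scheme of order $q$ reaches error $\delta$ in about $\delta^{-1/q}$ steps, so $\gamma=1/q$. Plain Monte Carlo corresponds to $\gamma=2$. For $\gamma>2$ and smooth objectives, Paing and Jacot [14] showed that the entire optimization can be done at the cost of $O(1)$ accurate gradients.

For $\gamma<2$ there are two standard options. Multilevel stochastic gradient descent costs $O((G/\varepsilon)^{2-\gamma})$, which grows polynomially as $\varepsilon\to0$. A cutting-plane method costs $\tilde O(d)$, but it makes no use of cheap gradients. We ask whether cheap gradients can reduce this factor $d$, and by how much.

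The natural guess is $d^{1-\gamma/2}$. This is the cost of $d$ unbiased gradients of standard deviation $\varepsilon\sqrt d$, whose average has error $\varepsilon$. The guess would be correct if $\tilde O(d+\sigma^2/\varepsilon^2)$ stochastic gradients of variance $\sigma^2$ always sufficed. Marsden, O'Carroll, Sidford and Zhang [10] proved this additive bound for isotropic noise and left the case of bounded variance open.

Our **main contributions** are the following.

***(i)*** We give an algorithm with cost $\tilde O(d^{1-\gamma^2/4})$ (Theorem 1). Thus cheap gradients save a power of the dimension for every $\gamma\in(0,2)$.

***(ii)*** We prove that every randomized algorithm has cost $\tilde\Omega(d^{1-7\gamma^2/(4+8\gamma)})$ (Theorem 2). The best possible saving is therefore $d^{\Theta(\gamma^2)}$, and the guess above is false for every $\gamma<2/3$.

***(iii)*** We settle the question of [10] in the negative (Corollary 1). We also improve the sample bound for bounded variance from $\tilde O(d+d\sigma^2/\varepsilon^2)$ to $\tilde O(d+d\sigma/\varepsilon+\sigma^2/\varepsilon^2)$. For $\sigma\ge\varepsilon$, we show that the older bound is optimal among methods that visit $\tilde O(d)$ points (Theorem 3).

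We determine the exponent of the saving only up to a factor of 7. Its exact value remains open.

## 2 Related Work

Van Dessel and Glineur [19] optimize accuracy schedules for given first-order methods, and Suvorikova et al. [18] do so for zeroth-order methods. Randomized multilevel estimators [15] turn a hierarchy of biased gradients into an unbiased or nearly unbiased one. They are combined with gradient methods in [2, 8, 14], and we use such an estimator as a subroutine. These gradient methods do not exploit a finite dimension. In multi-fidelity tree search, Sen, Kandasamy and Shakkottai [17] allow a query a bias comparable to the variation of the objective on the current cell. Our cutting step applies this rule to a linear function on a convex region.

Cutting-plane methods with minibatched gradients [6, 10] use $\tilde O(d+d\sigma^2/\varepsilon^2)$ samples. To our knowledge, this was the best bound under bounded variance with only logarithmic dependence on $G$. The additive bound of [10] assumes that every one-dimensional projection of the noise is of order $\sigma/\sqrt d$ with high probability.

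Our algorithm combines approximate center-of-gravity cuts [4, 13] with continuous exponential weights. The latter reduce to gradient descent under an untruncated Gaussian prior [7]. Rodomanov and Nesterov [16] give a different hybrid of subgradient and cutting-plane steps, for exact oracles.

Our hard function is the maximum of a Nemirovski chain [3, 12] and an $\ell_\infty$ barrier. This form, and the use of robustly independent queries to analyze it, are due to Marsden, Sharan, Sidford and Valiant [11], who proved memory lower bounds. Here memory is unlimited, and the obstacle is that a small part of each barrier gradient is hidden. Revealing part of a gradient with small probability is a device of Arjevani et al. [1].

## 3 Problem Setting

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. Let $f:\mathbb R^d\to\mathbb R$ be convex and $G$-Lipschitz, and fix a selection $g(x)\in\partial f(x)$. Let $x^*$ minimize $f$ on $\mathbb B$, with value $f^*$. The algorithm knows $d$, $G$, the oracle parameter, and $\varepsilon\in(0,G]$. It may be adaptive and randomized, and it queries points of $\mathbb B$.

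### 3.1 Gradient Evaluations

**Tunable oracle.** A query is a pair $(x,\delta)$ with $\delta>0$. The answer is $g_\delta(x)$, where $(x,\delta)\mapsto g_\delta(x)$ is an arbitrary fixed map satisfying
$$\|g_\delta(x)-g(x)\|\le\delta .$$
The query costs $(\varepsilon/\delta)^\gamma$, with $\gamma\in(0,2)$.

**Stochastic oracle.** A query at $x$ returns a fresh *sample* $\hat g$ with $\mathbb E\hat g=g(x)$ and $\mathbb E\|\hat g-g(x)\|^2\le\sigma^2$. We write $\rho=\sigma/\varepsilon$.

### 3.2 Definition of Cost

An algorithm *solves* the problem if, for every admissible function and oracle, its output $\hat x\in\mathbb B$ satisfies $f(\hat x)-f^*\le\varepsilon$ with probability at least $2/3$.

For the tunable oracle, $\Lambda_\gamma$ is the infimum of the worst-case expected cost over such algorithms. For the stochastic oracle, we count the maximum number of samples and the maximum number of distinct query points. Computation between queries is free.

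Throughout, $c,C,d_0$ denote positive universal constants. The symbols $\tilde O,\tilde\Omega$ hide powers of $\ln d$ and $\ln(G/\varepsilon)$.

## 4 Algorithms

**An unbiased gradient.** Given a standard deviation $s>0$, define
$$S=\sum_{j\ge1}2^{-j(1-\gamma/2)},\qquad \delta_j=\frac{s\,2^{-j}}{3\sqrt S},\qquad \kappa=2^{-1-\gamma/2}.$$
Draw $J\ge1$ with probabilities $p_j=(1-\kappa)\kappa^{j-1}$, and return
$$\tilde g=g_{\delta_0}(x)+\frac{g_{\delta_J}(x)-g_{\delta_{J-1}}(x)}{p_J}. \tag{1}$$
Lemma 1 shows that $\tilde g$ is unbiased, has variance at most $s^2$, and costs about as much as one query of accuracy $s$.

**The main algorithm.** We maintain a log-concave weight $\phi$ on $\mathbb B$. If the corresponding probability density has covariance $\Sigma$, we call $\|h\|_\Sigma=(h^\top\Sigma h)^{1/2}$ the *width* of a vector $h$.

> **Algorithm 1: Cut-or-Tilt**
>
> **Input:** a threshold $B\ge\varepsilon$.
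>
> **Parameters:** $A=14000$, $\ \alpha=\varepsilon/(40G)$, $\ H=d(\tfrac12+\ln\tfrac1\alpha)$, $\ \eta=\varepsilon/(40AB^2)$, $\ T=\lceil 20H/(\eta\varepsilon)\rceil$.
>
> Start from $\phi(y)=e^{-d\|y\|^2/2}\,\mathbf 1\{y\in\mathbb B\}$. Repeat until $T$ tilts have been made:
>
> 1. Compute the mean $x$ and covariance $\Sigma$ of the density proportional to $\phi$.
> 2. **Probe.** Query $x$ at accuracy $B\sqrt d$ and call the answer $h$.
> 3. **Cut**, if $\|h\|_\Sigma\ge32B$. Query $x$ at accuracy $B$ and call the answer $q$. Multiply $\phi(y)$ by $\mathbf 1\{\langle q,y-x\rangle\le3B\}$.
> 4. **Tilt**, otherwise. Draw $\tilde g$ from (1) with $s=B\sqrt d$. Multiply $\phi(y)$ by $e^{-\eta\langle\tilde g,y-x\rangle}$.
>
> **Output:** the average of the $T$ points at which tilts were made.

The Gaussian factor keeps $\Sigma\preceq I/d$. A cheap probe with error $B\sqrt d$ therefore measures the width of the gradient to within $B$.

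If the gradient is wide, an error of $B$ still permits a cut that removes a constant fraction of the weight. If it is narrow, it can be used for a stochastic step whose noise averages out. Raising $B$ makes cuts cheaper and tilts more numerous.

## 5 Theoretical Results

**Theorem 1.** *Algorithm 1 with $B=\varepsilon d^{\gamma/4}$ solves the problem with the tunable oracle, and*
$$\Lambda_\gamma\le\frac{C}{(2-\gamma)^2}\;d^{\,1-\gamma^2/4}\,\ln\frac{40G}{\varepsilon}.$$

**Theorem 2.** *If $d\ge d_0$ and $G\ge d\varepsilon$, then*
$$\Lambda_\gamma\ge\frac{c}{\ln d}\;d^{\,1-\min\left\{\frac\gamma2,\ \frac{7\gamma^2}{4+8\gamma}\right\}}.$$

**Comparison with cutting planes.** Suppose that $d\le G/\varepsilon\le\mathrm{poly}(d)$. Up to logarithms, the best saving over the cost $\tilde O(d)$ lies between $d^{\gamma^2/4}$ and $d^{7\gamma^2/4}$. The upper and lower exponents in the two theorems meet as $\gamma\to2$. For a first-order integrator ($\gamma=1$), Algorithm 1 lowers the cost from $\tilde O(d)$ to $\tilde O(d^{3/4})$.

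For the stochastic oracle, the same arguments give a trade-off between points and samples.

**Theorem 3.**

*(a) For every $K\in[1,d]$, the problem can be solved with $\tilde O(dK)$ distinct points and $\tilde O(dK+d\rho^2/K)$ samples.*

*(b) Let $d\ge d_0$ and $G\ge d\varepsilon$, and let $k$ be an integer with $2\le k\le c(d/\ln d)^{1/4}$. An algorithm that solves the problem with at most $kd/(20\ln d)$ distinct points needs at least $c\,d\rho^2/(k^7\ln d)$ samples.*

Taking $k$ polylogarithmic shows that every method visiting $\tilde O(d)$ points needs $\tilde\Omega(d\rho^2)$ samples. For $\rho\ge1$, this matches minibatched cutting planes. Removing the restriction on points gives the following.

**Corollary 1.** *Let $Q$ be the least number of samples with which the problem can be solved. Then*
$$Q=\tilde O(d+d\rho+\rho^2).$$
*If $d\ge d_0$, $G\ge d\varepsilon$ and $1\le\rho\le d$, then*
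$$Q\ge \frac{c\,d\,\rho^{1/4}}{(\ln d)^{5/4}}.$$

**Comparison with isotropic noise.** Take $G=d\varepsilon$ and $\rho=\sqrt d$. Then $d+\rho^2=2d$, while $Q=\tilde\Omega(d^{9/8})$. So the additive bound of [10] fails by a polynomial factor under bounded variance. It does hold when $\rho\ge d$, where our upper bound is $\tilde O(\rho^2)$.

**Illustrative example.** The function behind the lower bounds has a narrow valley $\{(x,y):y\approx Mx/\sqrt D\}$, where $y$ has $D\approx d$ coordinates and $M$ is an unknown matrix. To find the minimum, an algorithm must reach the valley at $k$ linearly independent values of $x$.

An exact gradient of the valley wall reveals a row of $M$. That row is a small part of the gradient, and an inexact oracle can erase it. What remains carries $O(\ln d)$ bits, whereas each new visit to the valley requires $\Omega(d)$ bits. The algorithm must therefore buy about $d$ accurate gradients or about $kd$ coarse ones.

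## 6 Conclusion

Below the Monte Carlo exponent $\gamma=2$, multi-fidelity gradients reduce the cost of high-accuracy convex optimization by a factor $d^{\Theta(\gamma^2)}$. Under bounded variance, the costs of dimension and of noise are not additive. Two gaps remain: the exact exponent of $\Lambda_\gamma$, and the exact cross term in $Q$, which our bounds place between $d\rho^{1/4}$ and $d\rho$.

## References

1. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
2. H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.
3. E. Balkanski, Y. Singer. Parallelization does not accelerate convex optimization: Adaptivity lower bounds for non-smooth convex minimization. Preprint, 2018.
4. D. Bertsimas, S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 2004.
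5. H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.
6. E. Gladin, A. Gasnikov, E. Ermakova. Vaidya's method for convex stochastic optimization problems in small dimension. *Mathematical Notes*, 2022.
7. D. van der Hoeven, T. van Erven, W. Kotłowski. The many faces of exponential weights in online learning. *COLT*, 2018.
8. Y. Hu, X. Chen, N. He. On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*, 2021.
9. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
10. A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in stochastic and quantum convex optimization. *NeurIPS*, 2025.
11. A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.
12. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.
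13. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
14. A. Paing, A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.
15. C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
16. A. Rodomanov, Y. Nesterov. Subgradient ellipsoid method for nonsmooth convex problems. *Mathematical Programming*, 2023.
17. R. Sen, K. Kandasamy, S. Shakkottai. Noisy blackbox optimization with multi-fidelity queries: A tree search approach. arXiv:1810.10482, 2018.
18. A. Suvorikova, I. Pavlov, A. Vasin, G. Bychkov, A. Antsiferova, D. Dvinskikh, A. Gasnikov. Wall-clock complexity for zeroth-order optimization with tunable oracle fidelity. arXiv:2605.31346, 2026.
19. G. Van Dessel, F. Glineur. Optimal inexactness schedules for tunable oracle based methods. arXiv:2309.07787, 2023.

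## Appendix A. Guarantees for Algorithm 1

The analysis has two steps:

**(i)** We bound the cost and variance of the estimator (1).

**(ii)** We track the total weight $\int\phi$ to bound both the error and the number of cuts.

**Lemma 1.** *The estimator (1) satisfies $\mathbb E\tilde g=g(x)$ and $\mathbb E\|\tilde g-g(x)\|^2\le s^2$. Its expected cost is at most $C(2-\gamma)^{-2}(\varepsilon/s)^\gamma$.*

*Proof.* We have $\|g_{\delta_j}(x)-g_{\delta_{j-1}}(x)\|\le3\delta_j$. The expectation is thus an absolutely convergent telescoping series with sum $g(x)$.

Since $\kappa\in(1/4,1/2)$, we have $\kappa^j\le p_j\le3\kappa^j$. The variance is at most
$$\sum_{j\ge1}9\delta_j^2/p_j\le9\delta_0^2S=s^2.$$
As $S\ge1$, the expected cost is at most
$$(\varepsilon/\delta_0)^\gamma\Big(1+2\sum_{j\ge1}p_j2^{j\gamma}\Big)\le 9S(1+6S)(\varepsilon/s)^\gamma .$$
Finally, $S=O(1/(2-\gamma))$. ∎

We use two standard facts.

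**Fact 1** ([9, Section 5]). *Linear images of log-concave distributions are log-concave. If $Z$ is a real log-concave variable with mean 0 and variance 1, then $\Pr(Z\ge0)\ge1/e$, its density is at most 1, and $\Pr(|Z|>t)\le e^{1-t}$ for $t\ge0$.*

The tail bound gives $\mathbb E|Z|^j\le e\,j!$. Consequently,
$$\Pr(Z>\tfrac1{10})\ge\tfrac14,\qquad \mathbb Ee^{\lambda Z}\le1+2e\lambda^2\le e^{6\lambda^2}\quad\text{for }|\lambda|\le\tfrac12. \tag{2}$$

**Fact 2** ([5]). *A density proportional to $e^{-d\|y\|^2/2}$ times a log-concave function has covariance at most $I/d$.*

Let $Y$ have such a density. Fact 2 applies to all its exponential tilts, so the Hessian of its log-moment generating function is at most $I/d$ everywhere. Hence
$$\ln\mathbb Ee^{\langle\xi,Y-\mathbb EY\rangle}\le\frac{\|\xi\|^2}{2d}\qquad\text{for all }\xi. \tag{3}$$

**Lemma 2.** *Suppose that the answers in steps 2 and 3 have the stated accuracies, however they are chosen. Suppose that, given the past, each $\tilde g$ is unbiased with variance at most $B^2d$. Then Algorithm 1 makes at most $8H$ cuts in expectation, and $\mathbb Ef(\hat x)-f^*\le\varepsilon/10$.*

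*Proof.* Both updates preserve the form in Fact 2, so $\|v\|_\Sigma\le\|v\|/\sqrt d$ throughout. Let $W_t=\int\phi$ after $t$ iterations, and let $m_t$ be the number of cuts among them. The process is frozen once it stops.

*Upper bound on the weight.* In a cut, $\|q\|_\Sigma\ge32B-B-B=30B$. The cutting hyperplane is thus at most one tenth of a standard deviation from the mean. By (2), the weight is multiplied by at most $3/4$.

In a tilt, $\|g(x)\|_\Sigma\le33B$. Write $\xi=\tilde g-g(x)$, and let $Y$ have the current density. Since $66\eta B\le1/2$, Cauchy–Schwarz together with (2) and (3) gives
$$\ln\mathbb E_Ye^{-\eta\langle\tilde g,Y-x\rangle}
\le\tfrac12\ln\mathbb E_Ye^{-2\eta\langle g(x),Y-x\rangle}+\tfrac12\ln\mathbb E_Ye^{-2\eta\langle\xi,Y-x\rangle}
\le3(66\eta B)^2+\frac{\eta^2\|\xi\|^2}{d}.$$
The conditional expectation of the right side is at most $A\eta^2B^2$. There are at most $T$ tilts, so
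$$\mathbb E\ln(W_t/W_0)\le-\ln(4/3)\,\mathbb Em_t+TA\eta^2B^2. \tag{4}$$

*Lower bound on the weight.* Let $u=(1-\alpha)x^*$ and $U=u+\alpha\mathbb B\subseteq\mathbb B$. For $y\in U$ and any cut made at $x$,
$$\langle q,y-x\rangle\le f(y)-f(x)+2B\le2\alpha G+2B\le3B .$$
So no cut removes a point of $U$.

Apply Jensen's inequality to the uniform distribution on $U$, whose mean is $u$. Using $W_0\le\operatorname{vol}(\mathbb B)$, we get
$$\ln(W_t/W_0)\ge d\ln\alpha-\frac d2+\eta\sum_{\text{tilts }i\le t}\langle\tilde g_i,x_i-u\rangle. \tag{5}$$
Each summand has conditional expectation $\langle g(x_i),x_i-u\rangle\ge f(x_i)-f^*-\alpha G$.

*Combining the bounds.* From (4) and (5),
$$\ln(4/3)\,\mathbb Em_t+\eta\,\mathbb E\sum_{\text{tilts }i\le t}\big(f(x_i)-f^*\big)\le H+T\eta(\alpha G+A\eta B^2)\le\frac{T\eta\varepsilon}{10}.$$
Both terms on the left are nonnegative and nondecreasing in $t$. Let $t\to\infty$. The expected number of cuts is at most $(20H+1)/(10\ln(4/3))\le8H$, so the algorithm stops almost surely. Dividing the second term by $\eta T$ and using convexity gives the error bound. ∎

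**Proof of Theorem 1.** By Lemmas 1 and 2 and Markov's inequality, the output is $\varepsilon$-optimal with probability at least $9/10$.

Write $B=b\varepsilon$, so that $T=O(Hb^2)$. An iteration with a cut costs at most $2b^{-\gamma}$. An iteration with a tilt has expected cost $O((2-\gamma)^{-2}(b\sqrt d)^{-\gamma})$. The expected total is
$$O\Big((2-\gamma)^{-2}H\,\big(b^{-\gamma}+b^{2-\gamma}d^{-\gamma/2}\big)\Big).$$
For $b=d^{\gamma/4}$, both terms in the inner parentheses equal $d^{-\gamma^2/4}$. Also $H\le2d\ln(40G/\varepsilon)$. ∎

## Appendix B. The Hard Instance

Let $d\ge d_0$ and $k\ge2$, and assume that
$$n:=\lceil C_0k^4\ln d\rceil\le d/2,$$
where $C_0$ is a large universal constant. Put $D=d-n$ and write points as $z=(x,y)\in\mathbb R^n\times\mathbb R^D$. Set
$$a=\frac1{8\sqrt k},\qquad\Delta=\frac a{4k},\qquad w=48k,\qquad\varepsilon=\frac a2 .$$
Fixing $\varepsilon$ loses nothing, since the problem is unchanged when $f,G,\delta,\sigma,\varepsilon$ are multiplied by a common factor.

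Draw independent vectors $v_1,\dots,v_k\sim N(0,I_n/n)$. Independently, draw a $D\times n$ matrix $M$ with independent standard Gaussian entries and rows $M_i$. Let $f$ be the maximum of the affine *pieces*
$$\ell_j(z)=\langle v_j,x\rangle-j\Delta\quad(j\le k),\qquad
\ell_{i,\pm}(z)=\pm w\big(\langle M_i,x\rangle-\sqrt D\,y_i\big)-a\quad(i\le D).$$
We call these *chain* pieces and *wall* pieces. The *label* of $z$ is the index of the first maximal piece in a fixed ordering, and $g(z)$ is the gradient of that piece.

Let $x^\circ=-\frac1{4\sqrt k}\sum_jv_j$ and $y^\circ=Mx^\circ/\sqrt D$. Call the instance *regular* if

- $\|v_j\|^2\in[3/4,5/4]$ and $|\langle v_j,v_l\rangle|\le1/(4k)$ for all $j\ne l$;
- $\|M_i\|\le2\sqrt n$ for all $i$;
- $\|y^\circ\|\le2\|x^\circ\|$.

By Gaussian concentration, these conditions fail with probability at most $Ck^2e^{-cn/k^2}+de^{-cn}+e^{-cD}\le0.01$.

On a regular instance, $\|x^\circ\|^2\le3/32$, so $(x^\circ,y^\circ)\in\mathbb B$. Also $\langle v_j,x^\circ\rangle\le-a$ for all $j$, and every wall piece equals $-a$ at this point. Hence $f^*\le-a$.

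Moreover, on a regular instance $f$ is $G_0$-Lipschitz and the $x$-part of each wall gradient has norm at most $\theta$, where $G_0=2w\sqrt d$ and $\theta=2w\sqrt n$. In units of $\varepsilon$,
$$G_0/\varepsilon=1536\,k^{3/2}\sqrt d,\qquad\theta/\varepsilon=1536\,k^{3/2}\sqrt n. \tag{6}$$
Since $k^4\le d$, we have $G_0\le d\varepsilon$ for $d\ge d_0$.

Consider the following *label game*. A player may adaptively do two things:

- ask for the labels of at most $T_0=\lfloor kd/(20\ln d)\rfloor$ points of $\mathbb B$, where a chain label $j$ comes with the vector $v_j$;
- read at most $d/4$ rows of $M$ of its choice.

It then outputs a point of $\mathbb B$.

**Lemma 3.** *In the label game, the output is $\varepsilon$-optimal with probability at most $0.03$.*

*Proof.* By conditioning on its randomness, we may take the player to be deterministic. We may also assume that it asks for exactly $T_0$ labels and respects both limits on every sequence of answers, consistent or not. The *points* of a run are its label queries and its output.

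**(i) The chain is revealed in order.** For $0\le j<k$, let *run $j$* be the run against the maximum of the wall pieces and $\ell_1,\dots,\ell_j$. It depends only on $M,v_1,\dots,v_j$.

Let $E$ be the following event: for all $0\le j<l\le k$ and every set of at most $k$ points of run $j$, the projection of $v_l$ onto the span of their $x$-parts has norm at most $\Delta/4$.

Condition on $M,v_1,\dots,v_j$. For each such set, $n$ times the squared projection is dominated by $\chi_k^2$. There are at most $(T_0+1)^k\le d^{2k}$ nonempty sets, and $\Pr(\chi_k^2>t)\le2^{k/2}e^{-t/4}$. For large $C_0$, this gives
$$\Pr(E^c)\le k^2d^{2k}2^{k/2}\exp\Big(-\frac{n}{2^{16}k^3}\Big)\le0.01 .$$

In the rest of (i) and in (ii), assume that $E$ holds and the instance is regular. Let $t_j$ be the first time that the actual run receives a chain label larger than $j$, with $t_j=\infty$ if this never happens.

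Before time $t_j$, the actual run and run $j$ receive the same answers. Their points therefore agree up to and including time $t_j$. If $t_j$ is finite, the query at that time satisfies $|\langle v_l,x\rangle|\le\Delta/4$ for all $l>j$. Its label must then be $j+1$. Thus the finite $t_j$ are strictly increasing.

If $t_{k-1}=\infty$, the output $\hat z$ is a point of run $k-1$. Then
$$f(\hat z)\ge\ell_k(\hat z)\ge-\Delta/4-k\Delta>-a/2\ge f^*+\varepsilon .$$
So success requires $t_1<\dots<t_{k-1}<\infty$.

**(ii) Success requires independent points in the valley.** For $1\le j\le k-1$, let $(x_j,y_j)$ be the query at time $t_j$. The piece $\ell_{j+1}$ is maximal there, and its value is at most $\Delta/4-(j+1)\Delta<0$. Comparing it with the wall pieces gives
$$\big|\langle M_i,x_j\rangle-\sqrt D\,y_{j,i}\big|\le a/w=\Delta/12\qquad\text{for all }i. \tag{7}$$
Comparing it with $\ell_j$ gives $\langle v_j,x_j\rangle\le-3\Delta/4$.

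Let $P$ be the projection onto the span of $x_1,\dots,x_{j-1}$. These vectors come from points of run $j-1$, so $\|Pv_j\|\le\Delta/4$. It follows that $\langle v_j,(I-P)x_j\rangle\le-\Delta/2$. As $\|v_j\|\le2$,
$$\operatorname{dist}\big(x_j,\operatorname{span}(x_1,\dots,x_{j-1})\big)\ge\Delta/4. \tag{8}$$

**(iii) The labels cannot locate such points.** Now condition only on $v_1,\dots,v_k$. Fix a sequence $\lambda$ of $T_0$ labels for which $t_1<\dots<t_{k-1}<\infty$. In the *scripted run* for $\lambda$, the player receives these labels regardless of its queries. It still receives the true vectors $v_j$ and the true rows that it reads. Let $F_\lambda$ be the event that the queries of this run satisfy (7) and (8) for all $1\le j\le k-1$.

In a scripted run, each choice depends on $M$ only through the rows already read. Condition on all the rows read. The points $(x_j,y_j)$ are then fixed, and the unread rows remain independent standard Gaussian vectors. There are at least $D-d/4\ge d/4$ of them.

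Suppose that (8) holds for all $j$, and let $M_i$ be unread. Given $\langle M_i,x_1\rangle,\dots,\langle M_i,x_{j-1}\rangle$, the variable $\langle M_i,x_j\rangle$ is Gaussian with standard deviation at least $\Delta/4$. It lies in the interval required by (7) with probability at most
$$\frac{\Delta/6}{\sqrt{2\pi}\,\Delta/4}<\frac1e .$$
Therefore $\Pr(F_\lambda)\le e^{-(k-1)d/4}\le e^{-kd/8}$.

There are $k+2D\le2d$ possible labels, and hence at most $(2d)^{T_0}\le e^{kd/10}$ sequences. So
$$\Pr\Big(\bigcup_\lambda F_\lambda\Big)\le e^{-kd/40}\le0.01 .$$

The actual run is the scripted run for its own label sequence. By (i) and (ii), success therefore implies irregularity, or $E^c$, or some $F_\lambda$. These have total probability at most $0.03$. ∎

## Appendix C. Lower Bound for the Tunable Oracle

**Proof of Theorem 2.** Suppose that an algorithm solves the problem with expected cost at most $\Lambda$ on every instance. Stop it just before its cost would exceed $10\Lambda$. It still succeeds with probability at least $2/3-1/10>1/2$. For every $\tau$, it now makes at most $10\Lambda(\tau/\varepsilon)^\gamma$ queries with $\delta<\tau$.

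*The exponent $7\gamma^2/(4+8\gamma)$.* Take $k=\lceil d^{\gamma/(2+4\gamma)}\rceil$. Then $k\ge2$ and $k^4\le16d^{4/5}$, so Appendix B applies for $d\ge d_0$. Define the oracle as follows:

- If $\delta\ge G_0$, return $0$.
- If $\theta\le\delta<G_0$, return $g(z)$, with its $x$-part set to zero when the label is a wall.
- If $\delta<\theta$, return $g(z)$.

This oracle is admissible on regular instances. In the label game, a query of the first kind is free. The second kind needs one label, and the third needs one label and at most one row.

If $10\Lambda(G_0/\varepsilon)^\gamma\le T_0$ and $10\Lambda(\theta/\varepsilon)^\gamma\le d/4$, we obtain a player that succeeds with probability at least $0.99/2$. This contradicts Lemma 3. By (6),
$$\Lambda\ge\frac1{10}\min\Big\{T_0\Big(\frac\varepsilon{G_0}\Big)^\gamma,\ \frac d4\Big(\frac\varepsilon\theta\Big)^\gamma\Big\}
\ge\frac c{\ln d}\min\Big\{d^{1-\gamma/2}k^{1-3\gamma/2},\ d\,k^{-7\gamma/2}\Big\}.$$
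For our choice of $k$, both terms in the last minimum are within a universal constant of $d^{1-7\gamma^2/(4+8\gamma)}$.

*The exponent $\gamma/2$.* Let $f(x)=\max_i(-s_ix_i)$ with $s$ uniform on $\{\pm1\}^d$, and take $\varepsilon=1/(2\sqrt d)$. Since $f^*=-1/\sqrt d$, every $\varepsilon$-optimal point has sign vector $s$.

Let the oracle return $0$ if $\delta\ge1$, and the gradient $-s_ie_i$ of the first maximal piece otherwise. A deterministic algorithm with at most $t$ queries of the latter kind has at most $(2d)^t$ possible outputs. It succeeds with probability at most $(2d)^t2^{-d}$, and the same bound holds for randomized algorithms by averaging. Hence
$$10\Lambda(2\sqrt d)^\gamma\ge\frac{d-1}{\log_2(2d)},$$
which gives $\Lambda\ge c\,d^{1-\gamma/2}/\ln d$. ∎

## Appendix D. Guarantees for the Stochastic Oracle

**Proof of Theorem 3(a).** Run Algorithm 1 with $B=\varepsilon\sqrt K$, and abort if it attempts more than $160H$ cuts. It visits $O(T+H)=\tilde O(dK)$ points. For each tilt, replace (1) by the average of $1+\lfloor\sigma^2/(B^2d)\rfloor$ fresh samples.

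To answer a query of accuracy $\delta$, use the median-of-means rule of [13]. Form $O(\ln(1/\beta))$ averages, each of $1+\lfloor36\sigma^2/\delta^2\rfloor$ samples. Each is within $\delta/3$ of $g(x)$ with probability at least $3/4$. With probability at least $1-\beta$, more than half of them are. In that case some average is within $2\delta/3$ of more than half of the averages, and any such average is within $\delta$ of $g(x)$. Return one.

Choose $\beta=c/(T+H)$, so that all these answers are accurate with probability at least $19/20$. Couple the run with an ideal run that never aborts and replaces inaccurate answers by $g(x)$. Lemma 2 applies to the ideal run. It exceeds $160H$ cuts with probability at most $1/20$, and it fails to be $\varepsilon$-optimal with probability at most $1/10$. The actual run therefore succeeds with probability at least $4/5$.

The number of samples is
$$\tilde O\Big(dK\Big(1+\frac{\rho^2}{Kd}\Big)+d\Big(1+\frac{\rho^2}K\Big)\Big)=\tilde O\Big(dK+\frac{d\rho^2}K\Big),$$
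where we used $K\le d$. ∎

**Proof of Theorem 3(b).** For small enough $c$, the range of $k$ ensures that $n\le d/2$. Use the instance of Appendix B and set $p=\min\{1,\theta^2/\sigma^2\}$.

At a point with a chain label, the oracle returns $g(z)$. At a point with a wall label, it multiplies the $x$-part of $g(z)$ by $\zeta/p$, where $\zeta$ is a fresh Bernoulli$(p)$ variable. This oracle is unbiased. On regular instances its variance is at most $(1/p-1)\theta^2\le\sigma^2$.

A player can simulate the oracle with one label per distinct point and at most one row each time $\zeta=1$. If the algorithm takes at most $d/(40p)$ samples, then by Markov's inequality more than $d/4$ rows are needed with probability at most $1/10$. The player then succeeds with probability at least $0.99(2/3-1/10)$, contradicting Lemma 3. By (6), the number of samples must exceed
$$\frac d{40p}\ge\frac{d\sigma^2}{40\theta^2}\ge\frac{c\,d\rho^2}{k^7\ln d}.\qquad∎$$

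**Proof of Corollary 1.** For the upper bound, take $K=\min\{d,\max\{1,\rho\}\}$ in Theorem 3(a).

For the lower bound, take $k=\max\{2,\lfloor c(\rho/\ln d)^{1/4}\rfloor\}$, where $c\le1$ is the constant of Theorem 3(b). This choice is admissible because $\rho\le d$ and $d\ge d_0$. An algorithm visits no more points than it takes samples, so
$$Q\ge\min\Big\{\frac{kd}{20\ln d},\ \frac{c\,d\rho^2}{k^7\ln d}\Big\}.$$
Since $k^8\le256\rho^2$, both terms are $\Omega(kd/\ln d)$. Finally, $k\ge\frac c2(\rho/\ln d)^{1/4}$, which gives the claim. ∎
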